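# ON THE GENERIC EQUIVALENCE OF KUHN-TUCKER AND LOCAL GEOFFRION PROPER-EFFICIENCY IN NONSMOOTH OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a multiobjective optimal control problem with Lipschitz data, compact control sets, a fixed initial state and a free terminal state. We add to each running cost a term that is linear in the control and has a continuous time-dependent coefficient. For a residual set of coefficients, a locally efficient process is locally properly efficient if and only if it satisfies the maximum principle with positive weights. No convexity or differentiability is assumed, and the number of objectives is arbitrary. Sufficiency extends to functional inequality constraints perturbed in the same way, and necessity then holds under normality. A second theorem treats almost every polynomial coefficient of sufficiently high degree. It concerns uniformly small variations of the control, and processes that spend a positive time where the data are smooth and the control can move smoothly.

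*Key Words and Phrases:* Multiobjective optimal control, Geoffrion proper-efficiency, Nonsmooth maximum principle, Uniqueness of multipliers, Generic property.

## 1. Introduction

We study the following family of problems, where $1\le k\le N$.

$$
\begin{aligned}
(P_a):\quad \text{Minimize}:\quad &[F_1(x,u),\dots,F_k(x,u)]\\
\text{subject to}:\quad &\dot x(t)=\Phi(t,x(t),u(t)),\quad u(t)\in U(t)\quad a.e.\ t\in[0,1],\\
&x(0)\in D,\qquad F_j(x,u)\le0\quad (k<j\le N).
\end{aligned}
$$

Here $x:[0,1]\to R^m$ is absolutely continuous, $u:[0,1]\to R^n$ is measurable, and

$$F_i(x,u):=\int_0^1\big(G_i(t,x(t),u(t))+\langle a_i(t),u(t)\rangle\big)\,dt+g_i(x(1)).$$

The parameter $a=(a_1,\dots,a_N)$ is called the *price*. It belongs to the space $\mathcal A:=C([0,1],(R^n)^N)$ with the supremum norm. Norms on finite-dimensional spaces are Euclidean. If $N=k$, there are no inequality constraints. Throughout the paper we assume the following.

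(A1): $D$ is nonempty and compact. The map $U(\cdot)$ is measurable, and its values are nonempty compact subsets of a fixed ball.

(A2): $\Phi$ and $G_i$ are measurable in $t$ and bounded on bounded sets. The functions $\Phi(t,\cdot,\cdot)$, $G_i(t,\cdot,\cdot)$ and $g_i$ are Lipschitz with a common constant $L$.

A pair $z=(x,u)$ satisfying the differential equation, the control constraint and the initial condition is a *process*. The set of processes is denoted by $\Omega$. A process is *feasible* if it also satisfies the inequalities. Given a feasible $z_*=(x_*,u_*)$, put

$$\Delta F_i(z):=F_i(z)-F_i(z_*),\qquad \Delta F:=(\Delta F_1,\dots,\Delta F_k),$$

$$\operatorname{gain}(z):=\max_{i\le k}(-\Delta F_i(z)),\qquad \operatorname{loss}(z):=\max\{0,\Delta F_1(z),\dots,\Delta F_k(z)\}.$$

DEFINITION 1.1. Let $V$ be a set of feasible processes containing $z_*$. We call $z_*$

(i) *efficient in* $V$ if no $z\in V$ has $\operatorname{loss}(z)=0<\operatorname{gain}(z)$;

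(ii) *properly efficient in* $V$ if $\operatorname{gain}\le K\operatorname{loss}$ on $V$ for some $K>0$.

When $V$ is not mentioned, it consists of all feasible processes. Following Shao and Tsujioka (2000), we say *weakly-local* when $V$ is defined by $\|x-x_*\|_\infty\le\epsilon$ for some $\epsilon>0$. We say *strongly-local* when $\|u-u_*\|_\infty\le\epsilon$ is required as well.

Let $\Sigma:=\{\lambda\in R^N:\lambda_i\ge0,\ \sum_i\lambda_i=1\}$, and write $\lambda\cdot a:=\sum_i\lambda_ia_i$. The Hamiltonian is

$$H^a(t,x,p,u,\lambda):=\langle p,\Phi(t,x,u)\rangle-\sum_{i=1}^N\lambda_iG_i(t,x,u)-\langle\lambda\cdot a(t),u\rangle .$$

We drop the superscript when $a$ is fixed. The symbols $\partial$ and $N_D$ denote the generalized gradient and the normal cone of Clarke (1983).

DEFINITION 1.2. A *multiplier* of a feasible process $z_*$ is a pair $(\lambda,p)$, with $\lambda\in\Sigma$ and $p$ absolutely continuous, such that $\lambda_jF_j(z_*)=0$ for $j>k$ and

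$$-\dot p(t)\in\partial_xH(t,x_*(t),p(t),u_*(t),\lambda)\quad a.e., \tag{1.1}$$

$$p(0)\in N_D(x_*(0)),\qquad -p(1)\in\sum_{i=1}^N\lambda_i\partial g_i(x_*(1)), \tag{1.2}$$

$$H(t,x_*(t),p(t),u_*(t),\lambda)=\max_{v\in U(t)}H(t,x_*(t),p(t),v,\lambda)\quad a.e. \tag{1.3}$$

It is a *Kuhn-Tucker multiplier* if $\lambda_1,\dots,\lambda_k>0$. The process is *normal* if no multiplier has $\lambda_1=\dots=\lambda_k=0$. This is automatic when $N=k$.

The proper solutions of Kuhn and Tucker (1951) are efficient points with positive multipliers, while those of Geoffrion (1968) are efficient points with bounded trade-offs. For nonsmooth control problems without inequality constraints, Shao and Tsujioka (2000) derived two maximum principles with positive weights from local proper-efficiency. Their converse results require convexity. Other sufficiency theorems, such as those of Mishra and Mukherjee (1999) and Hayek and Yilmaz (2022), use hypotheses of convexity or invexity type.

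Some restriction is unavoidable. Take $\dot x=u\in[-1,1]$, $x(0)=0$, and the objectives $x(1)^4$ and $-x(1)^2$. The zero process is efficient and has a Kuhn-Tucker multiplier, but its trade-offs are unbounded. We prove that, with a fixed initial state, arbitrarily small continuous prices exclude this behaviour at all efficient processes simultaneously.

The reason is that the weights are generically unique. This idea has a long history for smooth data: see Smale (1973) for Pareto sets, and Spingarn and Rockafellar (1979) for linear perturbations of nonlinear programs. The closest results in control are those of Bonnard and Kupka (1997) and Chitour, Jean and Trélat (2008). They show that nontrivial singular trajectories of generic smooth control-affine systems have corank one. Bressan, Mazzola and Nguyen (2025) study generic uniqueness of optimal controls for smooth scalar problems. In the present paper the dynamics are not perturbed and need not be affine in the control, and in Section 3 the data need not be differentiable.

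Section 2 relates multipliers to the directions in which the objective vector can move. Section 3 proves the main theorem, for continuous prices. Section 4 treats polynomial prices under a smoothness hypothesis on part of the process, and shows that this hypothesis cannot simply be omitted.

## 2. Preliminaries

In this section the price is fixed and arbitrary. The set $\Omega$ is complete for the metric

$$\operatorname{dist}(z,z'):=|x(0)-x'(0)|+\|u-u'\|_1 .$$

By Gronwall's inequality, the trajectories are uniformly bounded and equi-Lipschitz, and $x\in C([0,1],R^m)$ is a Lipschitz function of $z$. The $F_i$ are bounded and Lipschitz on $\Omega$.

We use Clarke's maximum principle in the following form. The cost multiplier equals one because the terminal state is free.

LEMMA 2.1. *(See Clarke (1983) and [Theorem 6.2.1, Vinter (2000)].) Let $f(t,X,u)$ and $\Lambda(t,u)$ be measurable in $t$, bounded on bounded sets, and uniformly Lipschitz in the other variables. Let $\ell$ be Lipschitz and let $C$ be closed. Suppose that $(X,u)$ minimizes*

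$$\ell(X(0),X(1))+\int_0^1\Lambda(t,u)\,dt$$

*among the solutions of $\dot X=f(t,X,u)$, $u\in U(t)$, $X(0)\in C$ whose trajectories are uniformly close to its own. Then there is an absolutely continuous $q$ such that*

$$-\dot q\in\partial_X\langle q,f(t,X,u)\rangle\quad a.e.,\qquad (q(0),-q(1))\in\partial\ell(X(0),X(1))+N_C(X(0))\times\{0\},$$

*and $u(t)$ maximizes $\langle q(t),f(t,X(t),\cdot)\rangle-\Lambda(t,\cdot)$ on $U(t)$ a.e.*

The next lemma contains Theorem 3.1 of Shao and Tsujioka (2000) under our hypotheses. We include a short proof by the modified Tchebycheff scalarization of Kaliszewski (1987).

LEMMA 2.2. *A weakly-local efficient process has a multiplier. A normal weakly-local properly efficient process has a Kuhn-Tucker multiplier.*

PROOF. Put $\eta=0$ in the first case and $\eta=1/(kK)$ in the second. The functional

$$\max\Big\{\max_{i\le k}\Big(\Delta F_i+\eta\sum_{i'\le k}\Delta F_{i'}\Big),\ \max_{j>k}F_j\Big\}$$

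vanishes at $z_*$. It is nonnegative at every $z\in\Omega$ with $x$ close to $x_*$. Adjoin the integrals of the running costs to the state and apply Lemma 2.1.

The rules for generalized gradients of maxima and sums give $\theta\in\Sigma$, supported on the active indices, such that (1.1)-(1.3) hold with

$$\lambda_i=\theta_i+\eta\sum_{i'\le k}\theta_{i'}\quad(i\le k),\qquad \lambda_j=\theta_j\quad(j>k).$$

Divide $(\lambda,p)$ by $\sum_i\lambda_i$. If $\eta>0$, then $\lambda_1,\dots,\lambda_k$ are either all positive or all zero. □

It will be useful to separate the maximum condition from the adjoint inclusion. Let $z=(x,u)\in\Omega$, let $\lambda\in\Sigma$, and let $p$ be continuous. We say that $(\lambda,p)$ *supports $z$ with margin* $c\ge0$ if, for a.e. $t$,

$$H(t,x(t),p(t),v,\lambda)\le H(t,x(t),p(t),u(t),\lambda)-c|v-u(t)|\quad\text{for all }v\in U(t). \tag{2.1}$$

We simply say *supports* when $c=0$, and *sharply supports* when some $c>0$ is possible.

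A *weak multiplier* of a feasible $z_*$ is a supporting pair in which $p$ is Lipschitz and $\lambda_jF_j(z_*)=0$ for $j>k$. Every multiplier is a weak multiplier, since (1.1) gives $|\dot p|\le L(|p|+1)$. The weak multipliers of $z_*$ form a convex set, since $H$ is linear in $(\lambda,p)$.

LEMMA 2.3. *Let $(\lambda,p)$ be a weak multiplier of $z_*$ with margin $c\ge0$. There is $C>0$ such that every feasible $z$ satisfies*

$$\sum_{i\le k}\lambda_i\Delta F_i(z)\ge c\|u-u_*\|_1-C\|x-x_*\|_\infty .$$

PROOF. By (2.1) and (A2),

$$H(t,x,p,u,\lambda)-H(t,x_*,p,u_*,\lambda)\le-c|u-u_*|+L(|p|+1)|x-x_*|\quad a.e.$$

Integrate this inequality. Integration by parts shows that $\int\langle p,\dot x-\dot x_*\rangle dt=O(\|x-x_*\|_\infty)$, and the terminal costs change by the same order. This proves the assertion with the sum taken over all $i\le N$. Finally, $\lambda_j\Delta F_j(z)=\lambda_jF_j(z)\le0$ for $j>k$. □

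The following lemma is proved by the principle of Ekeland (1974). We add a scalar variable, as is done in proofs of nonsmooth mean value inequalities.

LEMMA 2.4. *Let $z_*$ be weakly-local efficient. Let $z_\nu$ be feasible processes such that*

$$\|x_\nu-x_*\|_\infty\to0,\qquad 0\ne\Delta F(z_\nu)\to0,\qquad \Delta F(z_\nu)/|\Delta F(z_\nu)|\to\xi .$$

*Then $z_*$ has a weak multiplier $(\mu,q)$ with $\sum_{i\le k}\mu_i\xi_i\ge0$.*

*Suppose also that $\|u_\nu-u_*\|_1\to0$, and let $O$ be an open set on which $\Phi$ and all $G_i$ are $C^1$. Then we can require in addition that $-\dot q=H_x(t,x_*,q,u_*,\mu)$ at a.e. $t$ with $(t,x_*(t),u_*(t))\in O$.*

PROOF. Put $\hat F:=(\Delta F_1,\dots,\Delta F_k,F_{k+1},\dots,F_N)$. By efficiency, there is $\epsilon>0$ such that $\max_i\hat F_i\ge0$ on the closed set

$$\Omega_\epsilon:=\{z\in\Omega:\|x-x_*\|_\infty\le\epsilon\}.$$

Let $\rho_\nu:=|\Delta F(z_\nu)|$ and $\xi^\nu:=(\Delta F(z_\nu)/\rho_\nu,0)\in R^N$. On $\Omega_\epsilon\times[0,\rho_\nu]$ define

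$$J_\nu(z,s):=\max_{i\le N}\big(\hat F_i(z)-s\xi^\nu_i\big)-\rho_\nu s .$$

For large $\nu$ we have

$$J_\nu(z_\nu,\rho_\nu)=-\rho_\nu^2,\qquad J_\nu\ge-\rho_\nu-\rho_\nu^2,\qquad J_\nu(\cdot,0)\ge0 .$$

Ekeland's principle gives $(\tilde z_\nu,s_\nu)$ with $\operatorname{dist}(\tilde z_\nu,z_\nu)\le\sqrt{\rho_\nu}$ and $J_\nu(\tilde z_\nu,s_\nu)\le-\rho_\nu^2$, which minimizes

$$J_\nu(z,s)+\sqrt{\rho_\nu}\,\big(\operatorname{dist}(z,\tilde z_\nu)+|s-s_\nu|\big).$$

In particular $s_\nu>0$ and $\tilde x_\nu\to x_*$ uniformly. The constraint defining $\Omega_\epsilon$ is therefore inactive for large $\nu$.

Apply Lemma 2.1, adjoining to the state the integrals of the running costs and a constant component $s\in[0,\rho_\nu]$. We obtain $\mu_\nu\in\Sigma$, supported on the indices attaining the maximum in $J_\nu(\tilde z_\nu,s_\nu)$, and an arc $q_\nu$ such that

$$-\dot q_\nu\in\partial_xH(t,\tilde x_\nu,q_\nu,\tilde u_\nu,\mu_\nu)\quad a.e.,\qquad |q_\nu(1)|\le L, \tag{2.2}$$

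$$H(t,\tilde x_\nu,q_\nu,v,\mu_\nu)\le H(t,\tilde x_\nu,q_\nu,\tilde u_\nu,\mu_\nu)+\sqrt{\rho_\nu}\,|v-\tilde u_\nu|\quad(v\in U(t))\quad a.e. \tag{2.3}$$

The costate of $s$ is constant, and it is nonnegative because $s_\nu>0$. Its terminal condition gives

$$\langle\mu_\nu,\xi^\nu\rangle\ge-\rho_\nu-\sqrt{\rho_\nu}. \tag{2.4}$$

The support property of $\mu_\nu$ and the bounds on $J_\nu$ show that $\langle\mu_\nu,\hat F(\tilde z_\nu)\rangle\to0$.

By (2.2), the $q_\nu$ are bounded and equi-Lipschitz. Pass to a subsequence such that $\mu_\nu\to\mu$ and $q_\nu\to q$ uniformly. Then (2.4) gives $\sum_{i\le k}\mu_i\xi_i\ge0$. The derivatives of $\tilde x_\nu$ converge weakly-star to $\dot x_*$, and $g_i(\tilde x_\nu(1))\to g_i(x_*(1))$. Hence (2.3) yields

$$
\begin{aligned}
\int_0^1\max_{v\in U(t)}H(t,x_*,q,v,\mu)\,dt
&=\lim_\nu\int_0^1H(t,\tilde x_\nu,q_\nu,\tilde u_\nu,\mu_\nu)\,dt\\
&=\int_0^1H(t,x_*,q,u_*,\mu)\,dt+\langle\mu,\hat F(z_*)\rangle .
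\end{aligned}
$$

The last term equals $\sum_{j>k}\mu_jF_j(z_*)\le0$. Thus it vanishes, and $(\mu,q)$ supports $z_*$. This proves the first assertion.

For the second, we may assume that $\tilde u_\nu\to u_*$ a.e. At almost every $t$ with $(t,x_*(t),u_*(t))\in O$, (2.2) gives $-\dot q_\nu(t)\to H_x(t,x_*,q,u_*,\mu)$. Since the $\dot q_\nu$ are bounded and converge weakly-star to $\dot q$, the equation follows. □

## 3. Proper-efficiency conditions for continuous prices

Recall that a subset of $\mathcal A$ is *residual* if its complement is a countable union of nowhere dense sets. A residual set is dense.

THEOREM 3.1. *Assume (A1), (A2) and $D=\{x_0\}$. There is a residual set $\mathcal R\subset\mathcal A$ such that, for every $a\in\mathcal R$ and every weakly-local efficient process $z_*$ of $(P_a)$, the following hold.*

*(i) If $z_*$ has a Kuhn-Tucker multiplier, then it is weakly-local properly efficient. The converse holds if $z_*$ is normal, in particular if $N=k$.*

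*(ii) At least one of the following alternatives holds, and (a) holds for all but countably many $z_*$.*

*(a) All multipliers of $z_*$ have the same $\lambda$, and*

$$\liminf_{\nu\to\infty}\frac{\sum_{i\le k}\lambda_i\Delta F_i(z_\nu)}{|\Delta F(z_\nu)|}\ge0 \tag{3.1}$$

*whenever the $z_\nu$ are feasible, $\|x_\nu-x_*\|_\infty\to0$ and $0\ne\Delta F(z_\nu)\to0$.*

*(b) There are $c,\epsilon>0$ such that $\operatorname{loss}(z)\ge c\|u-u_*\|_1$ for all feasible $z$ with $\|x-x_*\|_\infty\le\epsilon$.*

Inequality (3.1) is a first-order form, in the space of objective values, of Geoffrion's weighted-sum theorem for convex problems. We prepare the proof with three lemmas, in which $D=\{x_0\}$.

LEMMA 3.2. *If $(\lambda,p)$ sharply supports $\bar z$ for a price $a$, then it supports no other process for that price. The set $\mathcal L$ of processes that are sharply supported by some pair for some price is countable.*

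PROOF. Suppose that $H(t,\bar x(t),p(t),\cdot,\lambda)$ has its maximum at $\bar u(t)$ with margin $c>0$, and that $(\lambda,p)$ supports $z$. Replacing $\bar x(t)$ by $x(t)$ changes this function by at most $L(|p|+1)|x-\bar x|$. Hence

$$c|u(t)-\bar u(t)|\le2L(|p(t)|+1)\,|x(t)-\bar x(t)|\quad a.e. \tag{3.2}$$

Since $x(0)=\bar x(0)$, Gronwall's inequality gives $z=\bar z$.

Next, the function $v\mapsto H^a(t,x,p,v,\lambda)-H^{a'}(t,x,p',v,\lambda')$ has Lipschitz constant at most

$$L|p-p'|+L\sum_i|\lambda_i-\lambda_i'|+|\lambda\cdot a(t)-\lambda'\cdot a'(t)|. \tag{3.3}$$

So the triples $(\lambda,p,a)$ that sharply support a given process form an open subset of the separable space $\Sigma\times C([0,1],R^m)\times\mathcal A$. By the first assertion, the sets belonging to different processes are disjoint. Only countably many of them can be nonempty. □

The next lemma is the main step. A rapidly oscillating price tilts two Hamiltonians with different weights in independent directions. They can keep a common maximizer only if that maximizer does not respond to the tilts.

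LEMMA 3.3. *For a residual set of prices the following holds. If $(\lambda,p)$ and $(\mu,q)$ support the same process, $p$ and $q$ are Lipschitz, and $\lambda\ne\mu$, then the midpoint of the two pairs supports the process sharply.*

PROOF. For a positive integer $j$, let $B_j$ be the set of prices for which the assertion fails with $|\lambda-\mu|\ge1/j$ and with $p,q$ having supremum norms and Lipschitz constants at most $j$. It suffices to prove that $B_j$ is nowhere dense. Suppose that it is dense in an open ball with centre $\bar a$ and radius $2\delta$.

Let $W$ be the closed ball of radius $\delta$ about the origin of $(R^n)^N$. Take a continuous $1$-periodic map $\omega$ of $R$ onto $W$, that is, a closed Peano curve. Choose $a^\nu\in B_j$ with

$$\sup_t|a^\nu(t)-\bar a(t)-\omega(\nu t)|\le1/\nu .$$

Let $z_\nu$, $(\lambda_\nu,p_\nu)$ and $(\mu_\nu,q_\nu)$ be a process and two pairs for which the assertion fails at $a^\nu$. Along a subsequence, $x_\nu,p_\nu,q_\nu$ converge uniformly to $\bar x,p,q$, and $(\lambda_\nu,\mu_\nu)\to(\lambda,\mu)$. The vectors $\lambda,\mu$ are distinct points of $\Sigma$, so they are linearly independent.

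[Common maximizers] Put

$$h_1(t,v):=H^{\bar a}(t,\bar x(t),p(t),v,\lambda),\qquad h_2(t,v):=H^{\bar a}(t,\bar x(t),q(t),v,\mu),$$

$$\varphi_i(t,b):=\max_{v\in U(t)}\big(h_i(t,v)-\langle b,v\rangle\big)\qquad(i=1,2).$$

For $w\in W$ define

$$\Gamma(t,w):=\varphi_1(t,\lambda\cdot w)+\varphi_2(t,\mu\cdot w)-\max_{v\in U(t)}\big(h_1(t,v)+h_2(t,v)-\langle(\lambda+\mu)\cdot w,v\rangle\big).$$

Then $\Gamma\ge0$, with equality exactly when the first two maximization problems have a common solution.

For $w=\omega(\nu t)$, the point $u_\nu(t)$ solves both problems up to an error that tends to zero uniformly for a.e. $t$. Thus $\int_0^1\Gamma(t,\omega(\nu t))\,dt\to0$. On the other hand,

$$\int_0^1\Gamma(t,\omega(\nu t))\,dt\to\int_0^1\!\!\int_0^1\Gamma(t,\omega(s))\,ds\,dt .$$

Indeed, $\Gamma$ is bounded, measurable in $t$ and uniformly Lipschitz in $w$. It is therefore a uniform limit of finite sums of products of a bounded measurable function of $t$ and a continuous function of $w$. For such products the formula is the Riemann-Lebesgue lemma for periodic functions.

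Since $\omega$ is continuous and onto, we conclude that for a.e. $t$,

$$\Gamma(t,w)=0\quad\text{for all }w\in W. \tag{3.4}$$

[The margin] Fix such a $t$. Let $E$ be the image of the interior of $W$ under the surjective linear map $w\mapsto(\lambda\cdot w,\mu\cdot w)$. It is an open convex subset of $R^n\times R^n$. Its two projections are the open balls of radii $\delta|\lambda|$ and $\delta|\mu|$ about the origin.

The convex functions $\varphi_i(t,\cdot)$ are differentiable almost everywhere. At a point of differentiability, the only maximizer is $-\nabla\varphi_i$. Hence (3.4) implies

$$\nabla\varphi_1(t,b_1)=\nabla\varphi_2(t,b_2)\quad\text{for a.e. }(b_1,b_2)\in E .$$

By Fubini's theorem, both sides equal one constant almost everywhere on each product of balls contained in $E$. As $E$ is connected, this constant does not depend on the product. Denote it by $-\bar u(t)$.

It follows that $\varphi_1(t,\cdot)$ is affine on $\{|b|<\delta|\lambda|\}$, and that $\bar u(t)$ is the unique maximizer of $h_1(t,\cdot)-\langle b,\cdot\rangle$ for every $b$ in this ball. In particular, $\bar u$ is a measurable selection of $U$. Minimizing over $b$, and arguing likewise for $h_2$, we obtain for all $v\in U(t)$

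$$h_1(t,v)-h_1(t,\bar u(t))\le-\delta|\lambda|\,|v-\bar u(t)|,\qquad h_2(t,v)-h_2(t,\bar u(t))\le-\delta|\mu|\,|v-\bar u(t)| .$$

Consequently, for every $w\in W$, the function $\frac12\big(h_1+h_2-\langle(\lambda+\mu)\cdot w,\cdot\rangle\big)$ has its maximum at $\bar u(t)$ with margin

$$2c:=\frac\delta2\big(|\lambda|+|\mu|-|\lambda+\mu|\big)>0 .$$

This number does not depend on $t$ or $w$.

[Conclusion] Let $(\hat\lambda_\nu,\hat p_\nu)$ be the midpoint of the $\nu$-th two pairs. By (3.3), for large $\nu$ and a.e. $t$, the function

$$H^{a^\nu}(t,\bar x(t),\hat p_\nu(t),\cdot,\hat\lambda_\nu)$$

has its maximum at $\bar u(t)$ with margin $c$. The midpoint also supports $z_\nu$. The derivation of (3.2) does not use the differential equation, so it gives $\|u_\nu-\bar u\|_\infty\to0$. Therefore $(\bar x,\bar u)$ is a process.

For large $\nu$, the midpoint sharply supports $(\bar x,\bar u)$ for the price $a^\nu$. Lemma 3.2 now gives $z_\nu=(\bar x,\bar u)$. So the midpoint sharply supports $z_\nu$, contrary to the choice of $z_\nu$. □

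LEMMA 3.4. *Fix $z_*\in\Omega$. For a residual set of prices the following holds. If $z_*$ is feasible and weakly-local efficient, then there are $c,\rho>0$ such that $\operatorname{loss}(z)\ge c\|u-u_*\|_1$ for all feasible $z$ with $\|u-u_*\|_1\le\rho$.*

PROOF. For $\{1,\dots,k\}\subset I\subset\{1,\dots,N\}$ and rational $\rho>0$, let $C_{I,\rho}$ be the set of prices such that

$$\max_{i\in I}\Delta F_i(z)\ge0\quad\text{for all }z\in\Omega\text{ with }\|u-u_*\|_1\le\rho .$$

This set is closed, so its boundary is nowhere dense. Let $a$ lie outside all these boundaries, and suppose that $z_*$ is feasible and weakly-local efficient for $a$.

Let $I$ consist of the indices of the objectives and of the active constraints. For small $\rho$, a process violating the displayed inequality would be feasible and would contradict efficiency. Hence $a\in C_{I,\rho}$, and $a$ is an interior point of this set.

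There is thus $c>0$ such that $a-c(e,\dots,e)\in C_{I,\rho}$ for every continuous $e:[0,1]\to R^n$ with $\|e\|_\infty\le1$. In terms of the price $a$, this says

$$\max_{i\in I}\Delta F_i(z)\ge c\int_0^1\langle e,u-u_*\rangle\,dt .$$

The supremum of the right side over $e$ is $c\|u-u_*\|_1$. For feasible $z$, the active constraints satisfy $\Delta F_j(z)\le0$, and the assertion follows. □

PROOF OF THEOREM 3.1. Let $\mathcal R$ be the intersection of the residual set in Lemma 3.3 with the residual sets in Lemma 3.4 for all processes in the countable set $\mathcal L$. Let $a\in\mathcal R$ and let $z_*$ be weakly-local efficient. By Lemma 2.2 it has a multiplier.

[Proof of (ii)] If all weak multipliers of $z_*$ have the same $\lambda$, then (a) follows from Lemma 2.4.

Otherwise, Lemma 3.3 gives a weak multiplier with a margin $c'>0$. In particular $z_*\in\mathcal L$, so this case occurs for only countably many processes. Lemma 3.4 proves the inequality in (b) when $\|u-u_*\|_1\le\rho$. When $\|u-u_*\|_1>\rho$ and $\|x-x_*\|_\infty\le c'\rho/(2C)$, Lemma 2.3 gives

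$$\operatorname{loss}(z)\ge\tfrac12c'\|u-u_*\|_1 .$$

Thus (b) holds.

[Proof of (i)] Necessity is Lemma 2.2. For sufficiency, note first that (b) implies weakly-local proper-efficiency, since $|\Delta F(z)|$ is bounded by a constant times $\|u-u_*\|_1$.

Suppose that (a) holds with $\lambda_1,\dots,\lambda_k>0$, and that $z_*$ is not weakly-local properly efficient. Then there are feasible $z_\nu$ with

$$\|x_\nu-x_*\|_\infty\to0,\qquad \operatorname{gain}(z_\nu)>\nu\operatorname{loss}(z_\nu). \tag{3.5}$$

The objectives are bounded, so $\operatorname{loss}(z_\nu)\to0$. Lemma 2.3 and the positivity of the weights then give $\operatorname{gain}(z_\nu)\to0$. Thus $0\ne\Delta F(z_\nu)\to0$.

By (3.5), every cluster point of $\Delta F(z_\nu)/|\Delta F(z_\nu)|$ is a unit vector with nonpositive components. Its scalar product with $(\lambda_1,\dots,\lambda_k)$ is negative, contradicting (3.1). □

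Global proper-efficiency depends only on the objective vector. Under a standard existence hypothesis, which involves no convexity in the state, it has the following characterization.

COROLLARY 3.5. *In Theorem 3.1, suppose that $N=k$, that each $U(t)$ is convex, that $\Phi$ is affine in $u$, and that each $G_i$ is convex in $u$. Let $a\in\mathcal R$. An efficient process is properly efficient if and only if every process with the same objective vector has a Kuhn-Tucker multiplier.*

PROOF. Necessity follows from Lemma 2.2. Conversely, let $z_*$ be efficient but not properly efficient. Choose $z_\nu$ with $\operatorname{gain}(z_\nu)>\nu\operatorname{loss}(z_\nu)$, so that $\operatorname{loss}(z_\nu)\to0$.

Along a subsequence, $x_\nu\to x$ uniformly and $u_\nu\to u$ weakly-star. Then $z=(x,u)$ is a process, and lower semicontinuity gives $F_i(z)\le F_i(z_*)$ for all $i$. By efficiency, equality holds for all $i$. Hence $z$ is efficient, and the sequence $z_\nu$ shows that it is not weakly-local properly efficient. By Theorem 3.1, it has no Kuhn-Tucker multiplier. □

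REMARK. Theorem 3.1 does not extend to arbitrary initial sets. In the example of Section 1, take $U=\{0\}$ and $D=[-1,1]$. Prices then have no effect, and the zero process remains a counterexample.

## 4. Necessary and sufficient conditions for polynomial prices

We now allow any compact initial set $D$, and suppose that $U(t)=U$ is constant. In addition to (A1) and (A2), we fix the following objects.

(H1): An open set $O\subset(0,1)\times R^m\times R^n$ on which $\Phi$ and all $G_i$ are $C^\infty$.

(H2): A countable family $\mathcal M$ of embedded $C^\infty$ submanifolds of $R^n$, each of positive dimension and contained in $U$.

For a process $z$ and $M\in\mathcal M$, put

$$E_M:=\{t:(t,x(t),u(t))\in O,\ u(t)\in M\}.$$

We call $z$ *free* if some $E_M$ has positive measure. A pair $(\lambda,p)$, with $\lambda\in\Sigma$ and $p$ absolutely continuous, is *stationary* for $z$ if, for each $M\in\mathcal M$,

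$$-\dot p=H_x(t,x,p,u,\lambda),\qquad H_u(t,x,p,u,\lambda)\perp T_{u(t)}M\qquad a.e.\text{ on }E_M. \tag{4.1}$$

Every multiplier is stationary. If $U$ is convex, so is every normalized pair satisfying the weak maximum principle in Theorem 3.3 of Shao and Tsujioka (2000).

Let $\mathcal P_r\subset\mathcal A$ be the space of polynomial prices of degree at most $r$.

THEOREM 4.1. *Assume (A1), (A2), (H1) and (H2), and let $r\ge3m+2N-1$. For Lebesgue almost every $a\in\mathcal P_r$, every free process $z_*$ has the following properties.*

*(i) All stationary pairs for $z_*$ have the same $\lambda$.*

*(ii) If $z_*$ is strongly-local efficient and has a stationary pair with $\lambda_1,\dots,\lambda_k>0$, then it is strongly-local properly efficient. If $N=k$, the converse also holds.*

Suppose that $\Phi$ and the $G_i$ are smooth everywhere. If $U$ is a ball and $n\ge2$, take its interior and its boundary for $\mathcal M$; then every process is free. If $U$ is a polytope, take its relatively open faces of positive dimension; then only controls taking vertex values almost everywhere are excluded. The terminal costs need only be Lipschitz.

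No Legendre condition is assumed, and the control is only known to be measurable. We therefore cannot differentiate (4.1) directly. The next lemma overcomes this difficulty. Its proof adapts the arguments of Morse (1939) and Sard (1942); compare Sussmann (1986) for analytic systems. A smooth function is *flat* at a point if it vanishes there together with all its derivatives.

LEMMA 4.2. *Let $f(Z,v)$ and $\Psi(Z,v)$ be $C^\infty$ on an open set $\mathcal O$. Let $Z(\cdot)$ be absolutely continuous on $[0,1]$, and let $v(\cdot)$ be measurable on a set $E$ of positive measure. Suppose that*

$$(Z,v)\in\mathcal O,\qquad \dot Z=f(Z,v),\qquad \Psi(Z,v)=0\qquad a.e.\text{ on }E .$$

*Then there is a $C^\infty$ curve $(\tilde Z(\tau),\tilde v(\tau))$ in $\mathcal O$ along which $d\tilde Z/d\tau-f(\tilde Z,\tilde v)$ and $\Psi(\tilde Z,\tilde v)$ are flat at $\tau=0$.*

PROOF. Put $\gamma(t):=(Z(t),v(t))$. Among the embedded smooth submanifolds of $\mathcal O$ that contain $\gamma(t)$ for a subset of $E$ of positive measure, choose one, $S$, of least dimension. It has the following property.

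$(*)$ If $\phi$ is smooth on an open subset of $S$, then $\phi$ is flat at $\gamma(t)$ for almost every $t\in E$ such that $\gamma(t)$ is a zero of $\phi$.

Indeed, the zeros of finite order of a scalar function lie in countably many hypersurfaces of $S$. In charts these have the form $\{\phi'=0,\ d\phi'\ne0\}$, where $\phi'$ is $\phi$ or one of its partial derivatives. By minimality, $\gamma$ spends zero time in each of them.

Consider the projection $(Z,v)\mapsto Z$ restricted to $S$. Its rank at $\gamma(t)$ is constant on some set of times of positive measure. A countable covering then gives a splitting $Z=(Z^1,Z^2)$ of the coordinates, a chart $(\alpha,\beta)$ of $S$ onto an open box, and a set $E_1\subset E$ of positive measure such that

$$Z^1=\alpha,\quad Z^2=\chi(\alpha,\beta)\quad\text{in the chart},\qquad \chi_\beta(\gamma(t))=0\quad(t\in E_1).$$

Here the dimension of $\alpha$ is the chosen rank. By $(*)$, we may assume that $\chi_\beta$ is flat at $\gamma(t)$ for all $t\in E_1$. We claim that

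$$\dot Z^2(t)=\chi_\alpha(\gamma(t))\,\dot Z^1(t)\quad a.e.\text{ on }E_1. \tag{4.2}$$

At a point $t\in E_1$ where $Z$ is differentiable and (4.2) fails, there is a positive integer $j$ such that, for $|t'-t|\le1/j$,

$$
\begin{gathered}
|Z^1(t')-Z^1(t)|\le j|t'-t|,\\
\big|Z^2(t')-Z^2(t)-\chi_\alpha(\gamma(t))(Z^1(t')-Z^1(t))\big|\ge|t'-t|/j .
\end{gathered}
\tag{4.3}
$$

If the claim is false, we can therefore find a set $E_2\subset E_1$ of positive outer measure such that (4.3) holds with one $j$ for all $t,t'\in E_2$, and $\gamma(E_2)$ lies in a compact box $Q$ of the chart.

Let $s:=\dim S$, and divide $Q$ into $O(\delta^{-s})$ boxes of diameter at most $\delta$. Suppose that $t,t'\in E_2$ and that $\gamma(t)=(\alpha,\beta)$ and $\gamma(t')=(\alpha',\beta')$ lie in the same small box. Taylor's formula and the flatness of $\chi_\beta$ give

$$|\chi(\alpha',\beta')-\chi(\alpha',\beta)|\le C\delta^{s+1},$$

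$$|\chi(\alpha',\beta)-\chi(\alpha,\beta)-\chi_\alpha(\alpha,\beta)(\alpha'-\alpha)|\le C\delta|\alpha'-\alpha|,$$

where $C$ depends only on $\chi$ and $Q$. For small $\delta$, these estimates and (4.3) imply $|t'-t|\le2jC\delta^{s+1}$. Summing over the boxes, we see that $E_2$ has outer measure $O(\delta)$. Letting $\delta\to0$ gives a contradiction, and (4.2) follows.

Write $f=(f^1,f^2)$. By (4.2) and $(*)$, there is $t_0\in E_1$ such that both $f^2-\chi_\alpha f^1$ and $\Psi$, as functions on $S$, are flat at $\gamma(t_0)$. The integral curve in $S$ of $\dot\alpha=f^1$, $\dot\beta=0$ starting at $\gamma(t_0)$ has the required properties. □

PROOF OF THEOREM 4.1. [Proof of (i)] Cover the members of $\mathcal M$ by countably many smooth parametrizations $\psi:R^d\to M$, where $d=\dim M\ge1$. Fix one of them. For distinct $\lambda,\mu$ in the hyperplane $\sum_i\lambda_i=1$, put $Z:=(t,x,p,q)$, $u=\psi(v)$, and

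$$f(Z,v):=\big(1,\ \Phi(t,x,u),\ -H_x(t,x,p,u,\lambda),\ -H_x(t,x,q,u,\mu)\big),$$

$$\Psi^a(Z,v):=\big(D\psi(v)^TH^a_u(t,x,p,u,\lambda),\ D\psi(v)^TH^a_u(t,x,q,u,\mu)\big)\in R^{2d}.$$

These maps are smooth where $(t,x,\psi(v))\in O$. Note that $f$ does not depend on $a$.

Let $\Theta$ be the set of $\theta=(\lambda,\mu,Z_0,v(\cdot))$, where $v(\cdot)$ is a polynomial of degree at most $r$ and $(Z_0,v(0))$ lies in this domain. It is a manifold of dimension

$$2(N-1)+(3m+1)+d(r+1).$$

For $\theta\in\Theta$, let $Z(\tau)$ be the local solution of $\dot Z=f(Z,v(\tau))$, $Z(0)=Z_0$. Let $T(\theta,a)\in R^{2d(r+1)}$ be the list of derivatives of orders $0,\dots,r$ of $\Psi^a(Z(\tau),v(\tau))$ at $\tau=0$.

The map $T$ is smooth on $\Theta\times\mathcal P_r$ and affine in $a$. Its linear part in $a$ is onto. To see this, note that $(\lambda\cdot a,\mu\cdot a)$ runs through all pairs of $R^n$-valued polynomials of degree at most $r$. Moreover, multiplication by $D\psi(v(\tau))^T$ acts on Taylor coefficients by a block triangular matrix with surjective diagonal blocks.

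Thus $T^{-1}(0)$ is empty or is a manifold of dimension

$$\dim\mathcal P_r+2N+3m-1-d(r+1)<\dim\mathcal P_r .$$

Its projection to $\mathcal P_r$ has measure zero. Remove these projections for all $\psi$.

Suppose that, for a remaining price $a$, a free process has stationary pairs $(\lambda,p)$ and $(\mu,q)$ with $\lambda\ne\mu$. For some $\psi$, the functions $Z=(t,x,p,q)$ and $v=\psi^{-1}(u)$ satisfy the hypotheses of Lemma 4.2 with $\Psi=\Psi^a$. Take the curve given by that lemma. Let $Z_0=\tilde Z(0)$, and let $v(\cdot)$ be the Taylor polynomial of $\tilde v$ of degree $r$.

The corresponding solution $Z(\tau)$ has the same derivatives at $0$ as $\tilde Z$ up to order $r$. Hence $T(\theta,a)=0$, a contradiction.

[Proof of (ii)] Let $z_*$ be strongly-local efficient with radius $\epsilon$. It is then weakly-local efficient for the control sets

$$U_\epsilon(t):=\{v\in U:|v-u_*(t)|\le\epsilon\}.$$

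If it is not strongly-local properly efficient, there are feasible $z_\nu$ satisfying (3.5) and $\|u_\nu-u_*\|_\infty\to0$. Then $0\ne\Delta F(z_\nu)\to0$. Along a subsequence, the normalized differences converge to a unit vector $\xi\le0$.

Apply Lemma 2.4 with the control sets $U_\epsilon(t)$. It gives a pair $(\mu,q)$ with $\sum_{i\le k}\mu_i\xi_i\ge0$. This pair is stationary: the lemma supplies the adjoint equation, and $u_*(t)$ is a local maximizer of the Hamiltonian on $M$ for a.e. $t\in E_M$. By (i), $\mu=\lambda$. But $\sum_{i\le k}\lambda_i\xi_i<0$, a contradiction.

For the converse when $N=k$, apply Lemma 2.2 with the control sets $U_\epsilon(t)$, where $\epsilon$ is a radius of proper-efficiency. The resulting Kuhn-Tucker multiplier is stationary. □

The last example shows that freeness cannot be omitted from Theorem 4.1, and that continuous prices cannot be replaced by $C^1$ prices in Theorem 3.1.

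EXAMPLE 4.3. Let $N=k=3$, $\dot x=u\in[0,1]^2$, $x(0)=0$, and

$$G_1=(t-\tfrac14)(u_1+u_2),\quad G_2=(t-\tfrac34)(u_1+u_2),\quad G_3=0,$$

$$g_1=g_2=0,\qquad g_3(x)=-|x_1-\tfrac12| .$$

Let $a=(a_{il})$ be any price with $\|a\|_{C^1}\le\eta$, where $\eta$ is small. For $\theta\in[0,1]$ and $l=1,2$, the function

$$\sigma_l(t,\theta):=t-\tfrac14-\tfrac\theta2+(1-\theta)a_{1l}(t)+\theta a_{2l}(t)$$

is strictly increasing in $t$. Its zero $\tau_l(\theta)=\frac14+\frac\theta2+O(\eta)$ is continuous in $\theta$. Choose $\theta=\frac12+O(\eta)$ with $\tau_1(\theta)=\frac12$, and let $u_{*l}$ be the indicator function of $[0,\tau_l]$. The resulting process uniquely minimizes $(1-\theta)F_1+\theta F_2$, so it is efficient.

Since $\partial\sigma_l/\partial\theta=-\frac12+O(\eta)$, there are $\theta'=\theta+O(\eta)$ and $s=O(\eta)$ such that

$$\sigma_2(\tau_2,\theta')+a_{32}(\tau_2)=0,\qquad \sigma_1(\tau_1,\theta')+a_{31}(\tau_1)+s=0 .$$

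The two left sides are increasing functions of the time argument. Hence $\lambda=\frac12(1-\theta',\theta',1)$ and $p=(-s/2,0)$ form a Kuhn-Tucker multiplier.

Now regard $F_1,F_2$ as $C^2$ functions of the switching times. Their gradients at $(\tau_1,\tau_2)$ are parallel, and $\nabla F_1=(\frac14,\frac14)+O(\eta)$. Both are therefore orthogonal to a vector $(1,e)$ with $e=-1+O(\eta)$. Moving the switching times by $h(1,e)$, with small $h>0$, gives

$$\Delta F_1=O(h^2),\qquad \Delta F_2=O(h^2),\qquad \Delta F_3=-h+O(\eta h).$$

The ratio of gain to loss is unbounded as $h\to0$. Multiplying the change of control by a small positive constant leaves this ratio unchanged. So, for every such price, the process is neither weakly-local nor strongly-local properly efficient.
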